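\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathfrak d}
\newcommand{\Om}{\Omega}
\newcommand{\eps}{\varepsilon}
\newcommand{\PP}{\mathcal P}
\newcommand{\YY}{\mathcal Y}
\newcommand{\JJ}{\mathcal J}
\newcommand{\EE}{\mathcal E}
\newcommand{\VV}{\mathcal V}
\newcommand{\nn}{\mathbf n}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title{Absence of homogenization and regularity of optimal shapes for non-smooth PDEs with an arbitrary Lipschitz observation functional}
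\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study design problems in which a semilinear Dirichlet problem is posed on an unknown set, the state is observed on a fixed subset $E$, and volume is penalized. The nonlinearity is monotone and locally Lipschitz. The observation functional is only Lipschitz: it need not be monotone, concave or differentiable. There is no perimeter term and no a priori regularity of the shapes. We prove, in every dimension and for sources of any sign, that minimizing sequences do not homogenize away from $\partial E$. If the source has a sign and the data are mildly regular, the free boundary of the limit shape is of class $C^{2,\alpha}$ in dimensions up to four, and outside a closed set of codimension at least five in general. An example shows that a Robin-type term can survive on $\partial E$. For finitely many sensors and a nonlinearity such as $\max\{0,\cdot\}$ this term can be avoided, and an optimal shape exists for every target.
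\end{abstract}

\noindent\textbf{Key words.} Shape and topology optimization, non-smooth PDEs, relaxation, capacitary measures, free boundary regularity, pointwise observation.

\noindent\textbf{AMS subject classifications.} 49Q10, 49J45, 49N60, 35R35.

\section{Introduction}

Design problems with a Dirichlet condition on the unknown boundary are a classical subject, see the monographs \cite{BB,HP}. Let $D\subset\R^n$ be a bounded hold-all set and let $E\subset\subset D$ be an observation set. This paper is about the problem
\begin{equation}\tag{$P_\Om$}\label{P}
\left.\begin{aligned}
\min_{E\subset\Om\subset D}\quad&\JJ(\Om):=\Phi(y_\Om)+\int_\Om\psi\,dx\\
\text{s.t.}\quad&-\Delta y_\Om+\beta(y_\Om)=f\ \text{ in }\Om,\qquad y_\Om=0\ \text{ on }\partial\Om.
\end{aligned}\quad\right\}
\end{equation}
Here $\beta$ is monotone but not necessarily differentiable, $\psi$ is positive, and $\Phi$ depends only on the restriction of the state to $E$. Typically, $\Phi$ measures the distance to a desired state, either in a norm or at finitely many sensors.

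Betz \cite{B1,B2,B3} has studied such problems by the functional variational approach (FVA) \cite{Tiba}. There a planar shape is the set $\{g<0\}$, where $g$ is a $C^2$ function without critical points on its zero level. In \cite{B3} the state is differentiated with respect to $g$, and necessary conditions are derived for objectives with pointwise, $H^2$ and distributed observation. These conditions presuppose an optimal shape with a $C^2$ boundary. The general theory gives reason to doubt that there is one. A minimizing sequence may develop more and more small holes, and its states then converge to the solution of
\begin{equation}\label{relaxed}
-\Delta y+\beta(y)+\mu y=f
\end{equation}
with a measure $\mu\ge0$ \cite{DMM}. For tracking functionals this does happen \cite{BDM1}.

The \emph{main aim of this paper} is to determine what the minimizers of \eqref{P} look like when nothing is assumed about them. Of the observation functional we require only that
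\[
|\Phi(y_1)-\Phi(y_2)|\le\Lambda\|y_1-y_2\|_{L^1(E)}\quad\text{for all states }y_1,y_2 .
\]
By interior regularity, this allows point values and $H^2$ norms inside $E$.

The first main result is Theorem \ref{thm:A}. Assume that $\R^n\setminus\bar E$ is connected. Then the measure $\mu$ of every relaxed local minimizer is \emph{concentrated on $\partial E$}. This holds for all $n\ge2$ and all $f\in L^\varrho(D)$, $\varrho>n$, without a sign condition.

The second main result consists of Theorems \ref{thm:B} and \ref{thm:C}. Let $f\ge\beta(0)$ be H\"older continuous and let $\psi$ have a H\"older continuous gradient. Then the optimal set is open in $D\setminus\bar E$, and its boundary there is \emph{of class $C^{2,\alpha}$} if $n\le4$. In higher dimensions this holds outside a closed set of dimension at most $n-5$. Thus, on the free boundary, the smoothness postulated by the FVA follows from optimality, although neither $\beta$ nor $\Phi$ is assumed to have even directional derivatives.

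The exception of $\partial E$ cannot be removed. Proposition \ref{prop:ex} gives an $L^2(E)$ tracking problem whose only relaxed minimizer has $\mu(\partial E)>0$, so that \eqref{P} has no solution. On the other hand, if $f\ge\beta(0)$ and $\beta$ is affine on $[0,\infty)$, then the problem with finitely many sensors always has a solution (Theorem \ref{thm:sensors}). We make no regularity claim at points where the shape touches $\partial E$ or $\partial D$.

Both main results rest on a compensation argument. Suppose that the state can be enlarged at no cost in volume, by lowering $\mu$ or by filling a very thin hole. We show that one can then cut off a boundary layer, which saves volume, and add a small potential in such a way that the total change is almost invisible in $E$. This contradicts optimality, whatever $\Phi$ is. The argument removes $\mu$, and it gives Lipschitz continuity of the state and a boundary Harnack principle. By the latter, a small modification of the shape near a boundary point is seen from $E$, to leading order, through one number only, namely the change of the Dirichlet energy. It follows that the state almost minimizes the Alt--Caffarelli functional \cite{AC}.

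We now compare with earlier work. Relaxation is known to be avoidable under geometric restrictions, such as a bound on the number of holes in the plane \cite{Sv}, and for objectives that are monotone under inclusion \cite{BDM2}. The existence results for control problems in \cite{BMV} and for semilinear equations in \cite{HMP} also use monotonicity. Linear objectives with sign-changing data are treated in \cite{BV}, and relaxed optimality conditions for smooth problems are found in \cite{BDM1,CDM}. The closest regularity theorem is that of Buttazzo, Maiale, Mazzoleni, Tortone and Velichkov \cite{BMMTV}. It concerns $\beta=0$ and $\Phi(y)=-\int by$, where $f$ and $b$ are of class $C^2$ and $0\le C_1b\le f\le C_2b$. The survey \cite{TV} singles out this comparability as the main obstacle to more general costs. For \eqref{P} it fails even when $\Phi$ is smooth, since the adjoint source vanishes near the free boundary and may change sign in $E$. Non-differentiable functions of eigenvalues are treated in \cite{KL}, again under monotonicity. To our knowledge, our two main results are new already for $\beta=0$ and quadratic tracking.

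Several tools are borrowed. The fixed point argument for the difference quotient of $\beta$ comes from approximate controllability \cite{FPZ}, and linearized controllability by the shape was studied in \cite{CZ}. Inequality \eqref{inward} is a form of the shape subsolution property of \cite{Bu}. The use of the monotonicity formula of \cite{ACF} and of a boundary Harnack principle to reach a scalar problem goes back to \cite{ACS}, see also \cite{MTV}. The recovery of a Lagrange multiplier by inner variations follows the idea of \cite{AAC,Br}.

\subsection*{Outline of the paper}
Section \ref{sec:pre} introduces the relaxed problem and states the results quoted from the literature. In section \ref{sec:rel} we prove a multiplier rule that needs no derivatives, and deduce Theorem \ref{thm:A}. Section \ref{sec:reg} treats the free boundary. Section \ref{sec:cons} returns to \eqref{P}. It describes minimizing sequences and discusses pointwise and distributed observation.

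\subsection*{Notation}
We write $|A|$ for the Lebesgue measure and $\chi_A$ for the characteristic function of a set $A$. Integrals without a measure are Lebesgue integrals, and $\|\cdot\|_s$ is the norm of $L^s(D)$. Functions on $D$ are extended by zero. A set is polar if its $H^1$ capacity is zero, and ``q.e.'' means outside a polar set. Sobolev functions are identified with quasi-continuous Borel representatives. We often use two standard facts \cite{HP}. Convergence in $H^1$ implies convergence q.e.\ along a subsequence. An inequality between quasi-continuous functions that holds a.e.\ in an open set holds q.e.\ there. A cut-off is a smooth, compactly supported function with values in $[0,1]$.

\section{Preliminaries}\label{sec:pre}

Assumptions \ref{ass:data} and \ref{ass:obj} are in force throughout.

\begin{assumption}[The data]\label{ass:data}
The set $D\subset\R^n$, $n\ge2$, is bounded and open, $E\subset\subset D$ is open and non-empty, and $U:=\R^n\setminus\bar E$ is connected. The function $\beta:\R\to\R$ is non-decreasing and locally Lipschitz. Moreover, $f\in L^\varrho(D)$ with $\varrho>n$, and $\psi\in L^\infty(D)$ satisfies $\psi\ge\psi_0>0$.
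\end{assumption}

Subtracting $\beta(0)$ from $\beta$ and $f$, we assume from now on that $\beta(0)=0$.

\begin{definition}[Designs]
A \emph{design} is a pair $\dd=(\Om,\mu)$. Here $\Om$ is a Borel set with $E\subset\Om\subset D$, and $\mu\ge0$ is a Borel measure on $D$, possibly infinite, that vanishes on $E$ and on polar sets. We set
\begin{gather*}
V_\dd:=\{\phi\in H_0^1(D)\cap L^2(\mu):\ \phi=0\text{ q.e.\ outside }\Om\},\\
a_\dd(u,\phi):=\int\nabla u\cdot\nabla\phi+\int u\phi\,d\mu,\qquad a_\dd(u):=a_\dd(u,u).
\end{gather*}
For $0\le c\in L^\infty(D)$, we denote by $R^c_\dd e$ the solution $u\in V_\dd$ of $a_\dd(u,\phi)+\int cu\phi=\int e\phi$ for all $\phi\in V_\dd$. Finally, $R_\dd:=R^0_\dd$ and $G_\dd(e,e'):=\int e\,R_\dd e'$.
\end{definition}

We write $V_k,a_k,R_k,G_k$ for the objects belonging to $\dd_k$, and similarly for $\dd'$ and $\dd^\pm$. The space $(V_\dd,a_\dd)$ is a Hilbert space. The operators $R_\dd^c$ are symmetric and order preserving. For $e\ge0$, the function $R^c_\dd e$ increases with $\Om$ and decreases with $\mu$ and $c$. Hence $|R^c_\dd e|\le R_{(D,0)}|e|$, and these operators are uniformly bounded from $L^\varrho$ to $L^\infty$ and on $L^1$. We record two identities:
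\begin{align}
2\int e\phi-a_\dd(\phi)&=G_\dd(e,e)-a_\dd(R_\dd e-\phi),\qquad\phi\in V_\dd,\label{dual}\\
a_\dd(\zeta u)&=a_\dd(u,\zeta^2u)+\int u^2|\nabla\zeta|^2,\label{cacc}
\end{align}
the second for bounded $u\in V_\dd$ and bounded $\zeta\in H^1(\R^n)$.

The \emph{state} $y_\dd$ is the unique bounded solution of $y=R_\dd(f-\beta(y))$, which is the weak form of \eqref{relaxed}. All states satisfy $|y_\dd|\le R_{(D,0)}|f|$. We may therefore assume that $\beta$ is globally Lipschitz, with constant $L>0$. The set of all states is denoted by $\YY$. The \emph{shapes} admitted in \eqref{P} are all quasi-open sets between $E$ and $D$, and $y_\Om:=y_{(\Om,0)}$. See Remark \ref{rem:smooth} for smooth shapes.

We write $\dd_k\to\dd$ ($\gamma$-convergence) if $G_k(e,e)\to G_\dd(e,e)$ for all $e\in L^2(D)$. By polarization and Rellich's theorem, this means that $R_ke\to R_\dd e$ in $L^2(D)$ for all such $e$.

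\begin{proposition}[\cite{DMM,DMG}]\label{prop:gamma}
Every sequence of designs has a subsequence that converges to a design. Moreover, $\dd_k\to\dd$ if and only if $R_k1\to R_\dd1$ in $L^2(D)$.
\end{proposition}

The constraint on $E$ does not appear in these references, but it passes to the limit. Indeed, $R_k(-\Delta\phi)=\phi$ for $\phi\in C_c^\infty(E)$, so the limit measure satisfies $\int\phi^2d\mu=0$.

\begin{lemma}\label{lem:conv}
Let $\dd_k\to\dd$. Let $0\le c_k\to c$ weakly$^*$ in $L^\infty(D)$, $e_k\rightharpoonup e$ in $L^2(D)$ and $h_k\to h$ in $L^1(D)$. Then
\[
R_k^{c_k}e_k\to R^c_\dd e\ \text{ and }\ y_{\dd_k}\to y_\dd\ \text{ in }L^2(D),\qquad R_k^{c_k}(c_kh_k)\to R_\dd^c(ch)\ \text{ in }L^1(D).
\]
\end{lemma}

\begin{proof}
By symmetry, $R_ke_k\rightharpoonup R_\dd e$ whenever $e_k\rightharpoonup e$. The functions $u_k=R_k^{c_k}e_k$ are bounded in $H^1_0(D)$ and satisfy $u_k=R_k(e_k-c_ku_k)$. So each of their limit points in $L^2$ solves $u=R_\dd(e-cu)$. The same argument applies to the states. The last assertion follows from the first by approximating $h$ in $L^1$ with bounded functions.
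\end{proof}

\begin{assumption}[The observation functional]\label{ass:obj}
There is $\Lambda>0$ such that $\Phi:\YY\to\R$ satisfies $|\Phi(y_1)-\Phi(y_2)|\le\Lambda\|y_1-y_2\|_{L^1(E)}$ for all $y_1,y_2\in\YY$.
\end{assumption}

\begin{remark}\label{rem:obj}
This covers $\int_EJ(x,y)$ with $J$ locally Lipschitz in $y$, uniformly in $x$. Examples are $(y-y_d)^2$, $|y-y_d|$ and $\max\{0,y-y_d\}$ with bounded $y_d$. The difference $z$ of two states solves $-\Delta z+cz=0$ in $E$ with $0\le c\le L$. Hence $\|z\|_{W^{2,\varrho}(\omega)}\le C\|z\|_{L^1(E)}$ for $\omega\subset\subset E$. So every functional that is Lipschitz on bounded subsets of $W^{2,\varrho}(\omega)$ is covered too. This includes the $H^2$ and pointwise terms of \cite[Sec.\,5.1]{B3}, observed on $\omega$.
\end{remark}

\begin{definition}[The relaxed problem]
For $y\in\YY$ put
\[
\Om(y):=E\cup\{y\ne0\},\qquad j(y):=\Phi(y)+\int_{\Om(y)}\psi .
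\]
We call $y$ a \emph{local minimizer} if $j(y)\le j(y')$ for all $y'\in\YY$ with $\|y'-y\|_1$ small. A design $(\Om,\mu)$ with state $y$ is \emph{reduced} if $\Om=\Om(y)$ and $\mu(D\setminus\Om)=0$.
\end{definition}

Restricting a design to $\Om(y)$ does not change its state, so every state has a reduced design. Every design satisfies $j(y_\dd)\le\Phi(y_\dd)+\int_\Om\psi$. The set $\YY$ is compact in $L^2(D)$, and $j$ is lower semicontinuous by Fatou's lemma. Hence \emph{$j$ has a global minimizer}.

\begin{lemma}\label{lem:trunc}
Let $O\subset\R^n$ be open, $e\in L^2(D)$, and $w\in V_\dd$ with $w\ge0$ in $O$. Suppose that $a_\dd(w,\phi)=\int e\phi$ for all $\phi\in V_\dd$ with compact support in $O$. Then
\[
\int\nabla w\cdot\nabla\xi\le\int_{\{w>0\}}e\,\xi\qquad\text{for all }0\le\xi\in H^1(\R^n)\text{ with compact support in }O .
\]
\end{lemma}

\begin{proof}
Test with $\phi_k=\min\{\xi,kw^+\}$ and drop two non-negative terms. This gives $\int_{\{\xi<kw^+\}}\nabla w\cdot\nabla\xi\le\int e\phi_k$. Now let $k\to\infty$.
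\end{proof}

We end the section with the results on free boundaries that we need. A continuous $u\ge0$ satisfies $|\nabla u|=Q$ on $\partial\{u>0\}$ \emph{in the viscosity sense} if the following holds at each $x\in\partial\{u>0\}$. Whenever $\varphi\in C^2$, $\varphi(x)=0$, $\nabla\varphi(x)\neq0$ and $\varphi^+\le u$ (resp.\ $\ge u$) near $x$, one has $|\nabla\varphi(x)|\le Q(x)$ (resp.\ $\ge Q(x)$).

\begin{proposition}\label{prop:known}
\begin{enumerate}
\item[(a)] \textup{(\cite{ACF}, \cite[Sec.\,2.2]{PSU})} Let $u_1,u_2\ge0$ be Lipschitz and subharmonic in $\R^n$, with $u_1u_2=0$ and $u_1(0)=u_2(0)=0$. Then
\[
\Psi(r):=r^{-4}\prod_{i=1}^2\int_{B_r(0)}|\nabla u_i|^2|x|^{2-n}
\]
is non-decreasing. If $\Psi$ is a positive constant, then $\{u_1>0\}$ and $\{u_2>0\}$ are complementary half-spaces.
\item[(b)] \textup{(\cite{AC,W,JS,DJ}, see \cite{V})} There is $n^*\in\{5,6,7\}$ with the following property. Let $Q>0$ be a constant, and let $u\ge0$ minimize $\int|\nabla u|^2+Q^2\chi_{\{u>0\}}$ in every ball of $\R^n$, given its boundary values. Then $|\nabla u|=Q$ on $\partial\{u>0\}$ in the viscosity sense. Outside a closed singular set, $\partial\{u>0\}$ is smooth, $\{u>0\}$ lies on one side of it, and the condition holds classically. The singular set is empty if $n<n^*$, and has Hausdorff dimension at most $n-n^*$ otherwise.
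\item[(c)] \textup{(\cite[Thm.\,1.1]{DS})} For $\alpha_0\in(0,1)$ there are $\eps,\alpha>0$ with the following property. Let $u\ge0$ be continuous in $B_1(0)$, with $0\in\partial\{u>0\}$. Let $-\Delta u=F$ in $\{u>0\}$, and $|\nabla u|=Q$ on $\partial\{u>0\}$ in the viscosity sense. Suppose that $F$ is continuous, $|F|\le\eps$, $Q(0)=1$, $[Q]_{C^{0,\alpha_0}}\le\eps$ and $(x_n-\eps)^+\le u\le(x_n+\eps)^+$. Then $\partial\{u>0\}$ is a $C^{1,\alpha}$ graph in $B_{1/2}(0)$.
\item[(d)] \textup{(\cite[Thm.\,2.4]{DSS})} Let $H$ and $u$ vanish continuously on a $C^{1,\alpha}$ portion of the boundary of a domain. If $H$ is positive and harmonic, and $\Delta u\in C^{0,\alpha}$ up to that portion, then $u/H\in C^{1,\alpha}$ locally up to that portion.
\end{enumerate}
\end{proposition}

\section{The relaxed problem outside the observation set}\label{sec:rel}

In this section and the next, $y$ is a fixed local minimizer and $\dd=(\Om,\mu)$ is a reduced design with state $y$. We drop the index $\dd$ and abbreviate
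\[
e_0:=f-\beta(y),\qquad\text{so that }y=Re_0 .
\]

\subsection{A multiplier rule without derivatives}

\begin{definition}
A \emph{variation} with \emph{response} $h\in L^1(D)$ and \emph{volume rate} $v\in\R$ consists of designs $\dd_k=(\Om_k,\mu_k)\to\dd$ and positive numbers $t_k\to0$ such that
\[
h_k:=\frac{R_ke_0-y}{t_k}\to h\ \text{ in }L^1(D),\qquad\limsup_{k\to\infty}\frac1{t_k}\Big(\int_{\Om_k}\psi-\int_\Om\psi\Big)\le v .
\]
\end{definition}

The response involves only a linear equation with a frozen right-hand side. The role of adjoint sources is played by the cone
\begin{equation}\label{cone}
\PP:=\{e\in L^\infty(D):\ |e|\le L\,\sgn(y)\,Re\ \text{ a.e.\ in }U\}.
\end{equation}
It is convex and weakly$^*$ sequentially closed. If $e\in\PP$, then $y\,Re\ge0$ q.e.\ in $U$.

\begin{proposition}\label{prop:mult}
There is $\Lambda_1>0$ such that, for each variation with response $h$ and volume rate $v$, some $e\in\PP$ satisfies $\|e\|_\infty\le\Lambda_1$ and $\int eh\le v$.
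\end{proposition}

\begin{proof}
The sets $\mathcal C:=\{c:0\le c\le L\}$ and $\mathcal B:=\{b:|b|\le\Lambda\chi_E\}$ are convex, compact and metrizable in the weak$^*$ topology of $L^\infty(D)$. Let $\Theta$ be the cone of all $0\le\vartheta\in L^\infty(D)$ that vanish on $\bar E$, and put
\[
q(c,\vartheta):=h-R^c(ch+\vartheta y).
\]

(i) \emph{Fixed coefficient.} Given $c\in\mathcal C$ and $b\in\mathcal B$, set $p=R^cb$ and $e=b-cp$. Then $p=Re$, we have $\|e\|_\infty\le\Lambda_1$ for a constant $\Lambda_1$ depending only on $\Lambda$, $L$ and $D$, and
\[
\int b\,q(c,\vartheta)=\int eh-\int\vartheta\,yp .
\]
Suppose that the assertion is false. If $yp\ge0$ a.e.\ in $U$, then $e\in\PP$, and so $\int eh>v$. Otherwise the right-hand side is unbounded above on $\Theta$. In both cases $\sup_\vartheta\int b\,q(c,\vartheta)>v$. By the minimax theorem, for each $c$ there is $\vartheta\in\Theta$ with $\min_{b\in\mathcal B}\int b\,q(c,\vartheta)>v$, that is,
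\begin{equation}\label{descent}
\Lambda\|q(c,\vartheta)\|_{L^1(E)}+v<0 .
\end{equation}
The left-hand side is continuous in $c$ by Lemma \ref{lem:conv}, and it is convex in $\vartheta$. A finite partition of unity on $\mathcal C$ thus gives a continuous map $c\mapsto\vartheta(c)$, with values in the convex hull of finitely many elements of $\Theta$, such that \eqref{descent} holds for every pair $(c,\vartheta(c))$.

(ii) \emph{Choice of the coefficient.} Fix $k$. For $c\in\mathcal C$ and $\vartheta=\vartheta(c)$ let
\[
q_k(c):=h_k-R_k^{c+t_k\vartheta}\big((c+t_k\vartheta)h_k+\vartheta y\big).
\]
Equivalently, $q_k=h_k-R_k((c+t_k\vartheta)q_k+\vartheta y)$. The map $q_k:\mathcal C\to L^1(D)$ is continuous. Therefore
\[
c\mapsto\{c'\in\mathcal C:\ t_kc'q_k(c)=\beta(y+t_kq_k(c))-\beta(y)\text{ a.e.}\}
\]
has a closed graph, and its values are non-empty and convex. By the Kakutani--Fan--Glicksberg theorem it has a fixed point $c_k$. The function $\tilde y_k:=y+t_kq_k(c_k)$ then satisfies
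\[
\tilde y_k=R_k\big(f-\beta(\tilde y_k)-t_k\vartheta(c_k)\tilde y_k\big).
\]
So it is the state of the design $(\Om_k,\mu_k+t_k\vartheta(c_k)dx)$.

Along a subsequence, $c_k\to c$ weakly$^*$, and Lemma \ref{lem:conv} gives $q_k(c_k)\to q(c,\vartheta(c))$ in $L^1(D)$. Hence $\tilde y_k\to y$ in $L^1(D)$, and \eqref{descent} yields $\limsup\,(j(\tilde y_k)-j(y))/t_k<0$. This contradicts local minimality.
\end{proof}

\subsection{Zero sets of adjoint states}

So far $\Om$ is only quasi-open. The next two lemmas replace the strong maximum principle. Let $V_U$ be the set of functions in $V$ with compact support in $U$.

\begin{lemma}\label{lem:dense}
Each $\phi\in V_U$ is a limit in $V$ of bounded functions $\phi_k\in V_U$, each of which vanishes on $\{|y|\le t\}$ for some $t>0$ depending on $k$.
\end{lemma}

\begin{proof}
We may assume $0\le\phi\le1$. Let $\eps>0$. Since the design is reduced, $\phi=0$ q.e.\ on $\{y=0\}$. So there are open sets $O$ of arbitrarily small capacity such that $\phi$ and $y$ are continuous on $\R^n\setminus O$, and $\phi=0$ on $\{y=0\}\setminus O$. The compact sets $\{\phi\ge\eps,\ |y|\le t\}\setminus O$, $t>0$, have empty intersection, so one of them is empty. If $u_O$ is the capacitary potential of $O$, then $(1-u_O)(\phi-\eps)^+$ has the required form. Let first the capacity of $O$, and then $\eps$, tend to zero. Convergence in $V$ follows by dominated convergence.
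\end{proof}

\begin{lemma}\label{lem:zero}
Let $e\in\PP$ and $Z=Z(e):=\Om\cap U\cap\{Re=0\}$. For each $\phi\in V_U$, the function $\chi_Z\phi$ is quasi-continuous, belongs to $V$, and has gradient $\chi_Z\nabla\phi$. Moreover, $Z$ is polar if $|Z|=0$, and a function in $V$ that vanishes a.e.\ on $Z$ vanishes q.e.\ on $Z$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:dense} it suffices to treat a bounded $\phi$ that vanishes on $\{|y|\le t\}$. Put $p=Re$. Then $\sgn(y)\phi^2/(|p|+\eps)\in V$ for $\eps>0$, because $\sgn(y)$ can be replaced here by a Lipschitz function of $y$. We test the equation for $p$ with this function. Using $\sgn(y)p=|p|$ in $U$ and \eqref{cone}, we get
\[
X_\eps^2:=\int\frac{\phi^2|\nabla p|^2}{(|p|+\eps)^2}\le2\|\nabla\phi\|_2X_\eps+\int\phi^2d\mu+L\int\phi^2 .
\]
So $X_\eps$ is bounded, and $\phi\nabla p/p\in L^2(\{p\ne0\})$. The functions $\eps\phi/(|p|+\eps)$ tend to $\chi_Z\phi$ q.e.\ as $\eps\to0$. By dominated convergence they converge in $L^2(\mu)$, and their gradients tend to $\chi_Z\nabla\phi$ in $L^2$. This proves the first assertion.

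For the others, let $\eta$ be a cut-off supported in $U$ and let $w\in V$. The functions $\chi_Z\eta y$ and $\chi_Z\eta yw$ are quasi-continuous, so each vanishes q.e.\ if it vanishes a.e. It remains to recall that $y\ne0$ on $Z$.
\end{proof}

\subsection{The compensation argument}

We consider enlargements of $\dd$ of the form
\begin{equation}\label{enlarge}
\dd_k=\big(\Om\cup S_k,\ (1-t_k\chi_U)\mu\big),\qquad S_k\subset B_{r_k}(x_0)\subset D\setminus\bar E,\quad r_k\to0,\quad 0\le t_k\to0 .
\end{equation}
We use the form $a$ on all of $H^1_0(D)\cap L^2(\mu)$. For each $e\in L^2(D)$,
\begin{equation}\label{strong}
a(R_ke-Re)\to0 .
\end{equation}
Indeed, $R_ke$ is bounded in this space, and its weak limit points lie in $V$ because $\{x_0\}$ is polar. Since $V\subset V_k$, they equal $Re$. Finally, $(1-t_k)a(R_ke)\le\int eR_ke\to a(Re)$. In particular $\dd_k\to\dd$.

\begin{proposition}\label{prop:free}
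Suppose that \eqref{enlarge}, with these $t_k$, is a variation with response $h$ and volume rate $0$. Suppose also that $\int eh\ge0$ for all $e\in\PP$. Then there is $\bar e\in\PP$ such that
\[
\int\bar eh=0\qquad\text{and}\qquad y\,R\bar e>0\ \text{ q.e.\ in }\Om\cap U .
\]
\end{proposition}

\begin{proof}
(i) \emph{The smallest zero set.} Let $\PP_0:=\{e\in\PP:\int eh=0\}$. Take $e_i\in\PP_0$, $i\ge1$, with $|Z(e_i)|\to\inf_{e\in\PP_0}|Z(e)|$, and set
\[
\bar e:=\sum_{i\ge1}2^{-i}\frac{e_i}{1+\|e_i\|_\infty}\in\PP_0,\qquad Z:=Z(\bar e).
\]
All the functions $Re_i$ have the sign of $y$ in $U$. So $Z=\bigcap_iZ(e_i)$ up to a null set, and $|Z|$ is minimal. Considering $\bar e+e$ and using Lemma \ref{lem:zero}, we find
\begin{equation}\label{vanish}
Re=0\ \text{ q.e.\ on }Z\qquad\text{for all }e\in\PP_0 .
\end{equation}
By the same lemma, it suffices to prove $|Z|=0$. Suppose that $|Z|>0$. The set $U\setminus\{x_0\}$ is connected and $Z$ is bounded. Hence there is a ball $B\subset\subset U\setminus\{x_0\}$ with $0<|Z\cap B|<|B|$. This ball need not lie in $D$.

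(ii) \emph{Removing a layer.} Put $y_k:=R_ke_0$, so that $y_k\to y$ in $H^1$ by \eqref{strong}. Fix $s\in(0,1)$. Let $T_k$ be the truncation of $y_k/(st_k)$ at the levels $\pm1$, and let
\[
A_k:=B\cap Z\cap\{|y_k|\le st_k\}.
\]
Testing the equation for $y_k$ with $T_k$ gives
\begin{equation}\label{Tk}
a_k(T_k)\le\|e_0\|_1/(st_k).
\end{equation}
For large $k$, the function $|T_k|$ agrees in $B$ with an element of $V_U$. By Lemma \ref{lem:zero}, $\chi_Z|T_k|\in H^1(B)$, and its gradient vanishes outside $A_k$. Moreover, $\chi_Z|T_k|\to\chi_Z$ in $L^1(B)$, and the limit is not constant. By Poincar\'e's inequality there is $\delta>0$, independent of $s$, such that for large $k$
\[
\delta\le\int_B\big|\nabla(\chi_Z|T_k|)\big|\le|A_k|^{1/2}a_k(T_k)^{1/2}.
\]
Thus $\int_{A_k}\psi\ge v_0st_k$ for large $k$, with $v_0>0$ independent of $s$.

Let $\dd_k'$ arise from $\dd_k$ by removing $A_k$ from the set. We claim that $\dd_k'\to\dd$. We have $G_k'(e,e)\le G_k(e,e)\to G(e,e)$ and $a_k\le a$. By \eqref{dual} it therefore suffices to approximate each $\phi\in V$, in the norm of $V$, by elements of $V\cap V_k'$. Let $\eta$ be a cut-off supported in $U$ with $\eta=1$ on $B$. Then $(1-\eta)\phi\in V_k'$. By Lemma \ref{lem:dense}, we may replace $\eta\phi$ by a bounded $\phi'$ that vanishes on $\{|y|\le t\}$. Let $\sigma:\R\to[0,1]$ be smooth, zero near $0$, and one outside $(-t,t)$. Then $\sigma(y_k)\phi'\in V_k'$ for large $k$, and $\sigma(y_k)\phi'\to\phi'$ in $V$. This proves the claim.

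(iii) \emph{The response of the layer.} Let $u_k:=(R_k'e_0-y_k)/(st_k)$. Then $u_k+T_k\in V_k'$, and $a_k(u_k,\phi)=0$ for all $\phi\in V_k'$. It follows that $a_k(u_k)\le a_k(T_k)$, and testing with $(\pm u_k-1)^+$ gives $|u_k|\le1$. By \eqref{cacc},
\begin{equation}\label{cu}
a_k(\zeta u_k)\le\|\nabla\zeta\|_2^2\qquad\text{for bounded }\zeta\in H^1(\R^n)\text{ vanishing on }A_k .
\end{equation}
Take $\zeta=(|y_k|-st_k)^++\dist(\cdot,\R^n\setminus E)$. These functions are bounded in $H^1$ and tend in $L^2$ to $\zeta_0:=|y|+\dist(\cdot,\R^n\setminus E)$, which is positive on $\Om$. By Rellich's theorem and $|S_k|\to0$, a subsequence of $u_k$ converges a.e., and hence in $L^1(D)$. Its limit $u^s$ belongs to
\[
\{u:\ |u|\le\chi_\Om,\ \|\zeta_0u\|_{H^1_0(D)}\le C\},
\]
where $C$ is independent of $s$. This set is compact in $L^1(D)$ for the same reason.

We next show that
\begin{equation}\label{orth}
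\int eu^s=0\qquad\text{for all }e\in\PP_0 .
\end{equation}
By \eqref{vanish}, $p=Re$ belongs to $V_k'$, so $a_k(p,u_k)=0$. Let now $\eta$ be a cut-off that equals one near $x_0$ and vanishes on $B$. For large $k$ we have $(1-\eta)u_k\in V$, and thus
\[
\int eu_k=\int e\eta u_k+a(p,(1-\eta)u_k)=\int e\eta u_k-a(p,\eta u_k)+t_k\int_Up\,u_k\,d\mu .
\]
The last term is $O((t_k/s)^{1/2})$ by \eqref{Tk}. By \eqref{cu}, the other two are bounded in modulus by $C\|\eta\|_{H^1}$. This can be made arbitrarily small because $n\ge2$, and \eqref{orth} follows.

(iv) \emph{Conclusion.} Along the subsequence, $(\dd_k',t_k)$ is a variation with response $h+su^s$ and volume rate $-v_0s$. Proposition \ref{prop:mult} provides $e^s\in\PP$ with $\|e^s\|_\infty\le\Lambda_1$ and
\[
\int e^sh+s\int e^su^s\le-v_0s .
\]
Since $\int e^sh\ge0$, we get $\int e^su^s\le-v_0$ and $0\le\int e^sh\le\Lambda_1|D|s$. Choose $s\to0$ such that $e^s\to e$ weakly$^*$ and $u^s\to u$ in $L^1(D)$. Then $e\in\PP_0$ and $\int eu\le-v_0$. But \eqref{orth} gives $\int eu=0$, a contradiction.
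\end{proof}

We arrive at the first main result.

\begin{theorem}[Absence of homogenization]\label{thm:A}
Let Assumptions \ref{ass:data} and \ref{ass:obj} hold. Let $y$ be a local minimizer of $j$, with reduced design $(\Om,\mu)$. Then $\mu$ is concentrated on $\partial E$. In particular, $y$ is a weak solution of $-\Delta y+\beta(y)=f$ in $\Om\setminus\partial E$.
\end{theorem}

\begin{proof}
Take $S_k=\emptyset$ and $t_k=1/k$, $k\ge2$, in \eqref{enlarge}. Then $h_k\in V$ and $a(h_k,\phi)=\int_U(R_ke_0)\phi\,d\mu$ for $\phi\in V$. By \eqref{strong}, $h_k$ converges in $V$ to some $h$, and
\[
\int eh=a(h,Re)=\int_Uy\,Re\,d\mu\ge0\qquad\text{for all }e\in\PP .
\]
By Proposition \ref{prop:free}, this integral vanishes for some $\bar e$ whose integrand is positive q.e.\ in $\Om\cap U$. Hence $\mu(U)=0$.
\end{proof}

\begin{remark}
The volume term cannot be omitted. If $\psi=0$, then any $y^*\in\YY$ is a minimizer for $\Phi(y)=\|y-y^*\|_{L^1(E)}$.
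\end{remark}

\section{Regularity of locally optimal shapes}\label{sec:reg}

In this section we add the following requirement. Nothing more is asked of $\beta$ or $\Phi$.

\begin{assumption}[Sign of the source]\label{ass:sign}
It holds $f\in C(\bar D)$ and $f\ge\beta(0)$, and $\psi$ is H\"older continuous.
\end{assumption}

Recall that $\beta(0)=0$, and that $\mu(U)=0$ by Theorem \ref{thm:A}. With $\tau:=R1$ we have
\begin{equation}\label{ytau}
0\le y\le\|f\|_\infty\tau,\qquad\nu:=\Delta y+e_0\ge0\ \text{ in }D .
\end{equation}
The second statement follows from Lemma \ref{lem:trunc}, since $e_0=f\ge0$ on $\{y=0\}$. Thus $\nu$ is a Radon measure in $H^{-1}(D)$.

\subsection{Inward variations}

\begin{lemma}\label{lem:basic}
There is $C>0$ such that every design $\dd'=(\Om',\mu')$ satisfies
\begin{equation}\label{basic}
\int_\Om\psi-\int_{\Om'}\psi\le C\|R'e_0-y\|_1 .
\end{equation}
Moreover, for all Borel sets $A\subset\Om\cap U$,
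\begin{equation}\label{inward}
|A|\le C\,a(\phi)\qquad\text{whenever }\phi\in V\text{ and }\phi\ge\tau\text{ q.e.\ on }A .
\end{equation}
\end{lemma}

\begin{proof}
Let $h=R'e_0-y$ and $q=y_{\dd'}-y$. Write $\beta(y_{\dd'})-\beta(y)=cq$ with $0\le c\le L$. Then $q=h-R'(cq)=h-R_{\dd'}^c(ch)$, so $\|q\|_1\le C\|h\|_1$. If $\|h\|_1$ is small, \eqref{basic} follows from local minimality and Assumption \ref{ass:obj}. Otherwise it holds after enlarging $C$.

Now let $\dd'=(\Om\setminus A,\mu)$. Since $R-R'$ is order preserving, $\|R'e_0-y\|_1\le\|e_0\|_\infty(G-G')(1,1)$. The function $(\tau-\phi)^+$ belongs to $V'$. By \eqref{dual},
\[
G'(1,1)\ge2\int(\tau-\phi)^+-a((\tau-\phi)^+)\ge2\int(\tau-\phi)-a(\tau-\phi)=G(1,1)-a(\phi).
\]
Together with \eqref{basic}, this gives \eqref{inward}.
\end{proof}

A De Giorgi iteration turns \eqref{inward} into a comparison principle. It needs no information on $\partial\Om$.

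\begin{lemma}\label{lem:DG}
For $M\ge1$ and $\eps\in(0,1]$ there is $\delta>0$ with the following property. Let $B_{2r}=B_{2r}(x)\subset U$ with $r\le1$, and let $w=Re$ with $e\in L^\infty(D)$. Suppose that $w\ge0$ and $\tau\le Mr$ in $B_{2r}$, and that $e\ge-M/r$ a.e.\ in $B_{2r}\cap\{w<\tau\}$. Then
\[
\int_{B_{2r}}(\tau-w)^+\le\delta r^{n+1}\qquad\Longrightarrow\qquad\tau\le(1+\eps)w\ \text{ in }B_r .
\]
\end{lemma}

\begin{proof}
For $k\ge0$ set
\[
\theta_k=1+\eps(1-2^{-k}),\quad r_k=(1+2^{-k})r,\quad z_k=(\tau-\theta_kw)^+,\quad I_k=r^{-n-1}\int_{B_{r_k}}z_k .
\]
Let $\eta_k$ be a cut-off supported in $B_{r_k}$, with $\eta_k=1$ on $B_{r_{k+1}}$ and $|\nabla\eta_k|\le C2^k/r$. Constants may depend on $M$ and $\eps$. From \eqref{cacc} and $z_k\le Mr$ we obtain
\[
a(\eta_kz_k)=\int(1-\theta_ke)\eta_k^2z_k+\int z_k^2|\nabla\eta_k|^2\le C4^kr^nI_k .
\]
On $A_k:=\Om\cap B_{r_{k+1}}\cap\{z_{k+1}>0\}$ we have $z_k\ge(1-\theta_k/\theta_{k+1})\tau\ge\eps2^{-k-2}\tau$. So \eqref{inward} gives $|A_k|\le C16^kr^nI_k$. By H\"older's inequality and Sobolev's inequality with exponent $2n/(n-1)$,
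\[
r^{n+1}I_{k+1}\le\int_{A_k}\eta_kz_k\le C|A_k|^{\frac12+\frac1{2n}}\,r^{1/2}\,\|\nabla(\eta_kz_k)\|_2 .
\]
Hence $I_{k+1}\le C32^kI_k^{1+1/(2n)}$, and $I_k\to0$ if $I_0$ is small enough.
\end{proof}

\begin{corollary}\label{cor:hopf}
\begin{enumerate}
\item[(i)] Let $p=Re$ with $e\in L^\infty(D)$. If $p>0$ and $e\ge-Lp$ a.e.\ in $\Om\cap U$, then $\tau\le Cp$ on each compact subset of $U$. In particular, $\tau\le Cy$ on such sets.
\item[(ii)] Let $x_0\in U$ and $\eps\in(0,1]$. If $\rho>0$ is small, then $R\chi_{B_\rho(x_0)}\le\eps\tau$ near $x_0$.
\item[(iii)] There is $\delta_0>0$ such that $\tau=0$ in $B_r(x)$ whenever $r\le1$ and $\tau\le\delta_0r$ in $B_{2r}(x)\subset U$.
\end{enumerate}
\end{corollary}

\begin{proof}
For (i), apply Lemma \ref{lem:DG} in a fixed ball to $w=mp$ with $m$ large. On $\{w<\tau\}$ we have $me\ge-L\|\tau\|_\infty$, and the integral of $(\tau-mp)^+$ over the ball tends to zero as $m\to\infty$. The choice $p=y$ is allowed because $e_0\ge-Ly$. For (ii), take a fixed ball about $x_0$ and $w=R(1-\chi_{B_\rho(x_0)})$, and note that $\|\tau-w\|_1\le C\rho^n$. For (iii), take $w=0$.
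\end{proof}

\subsection{Outward variations}

For a monotone objective, enlarging the shape is rewarded, and this gives upper bounds for the state. Here it need not be rewarded. We obtain the same bound from the compensation argument.

\begin{proposition}\label{prop:out}
For each $x_0\in D\setminus\bar E$ there are $r_0,C>0$ such that
\[
\int\phi\,d\nu\le C\,\|\nabla\phi\|_2\;\big|\{\phi>0\}\setminus\Om\big|^{1/2}\qquad\text{for all }0\le\phi\in H^1_0(B_{r_0}(x_0)).
\]
\end{proposition}

\begin{proof}
Otherwise, for large $k$ there are $0\le\phi_k\in H^1_0(B_{1/k}(x_0))$ with $\int\phi_k\,d\nu>k\|\nabla\phi_k\|_2|S_k|^{1/2}$, where $S_k:=\{\phi_k>0\}\setminus\Om$. Put
\[
\dd_k:=(\Om\cup S_k,\mu),\qquad z_k:=R_ke_0-y,\qquad t_k:=a(z_k).
\]
Since $\mu(U)=0$, these designs have the form \eqref{enlarge} for any choice of the parameters $t_k$ there. By \eqref{strong}, $t_k\to0$.

The function $z_k$ is $a$-orthogonal to $V$. Let $\eta$ be a cut-off supported in $D\setminus\bar E$ that equals one near $x_0$. For large $k$ and $\xi\in V_k$ we have $(1-\eta)\xi\in V$, and so
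\[
a(z_k,\xi)=a(z_k,\eta\xi)=\int\eta\xi\,d\nu .
\]
The choice $\xi=z_k^-$ shows that $z_k\ge0$. The choice $\xi=\phi_k$ shows that $t_k>k^2|S_k|$. Consequently, $h_k:=z_k/t_k$ satisfies
\begin{equation}\label{norm}
\int e_0h_k=\frac{a(y+z_k,z_k)}{t_k}=1,\qquad\int_{S_k}h_k\le C\Big(\frac{|S_k|}{t_k}\Big)^{1/2}\to0 .
\end{equation}

We claim that, for $e\in L^\infty(D)$,
\begin{equation}\label{sign}
Re\ge0\text{ near }x_0\qquad\Longrightarrow\qquad\int_\Om eh_k\ge0\ \text{ for large }k .
\end{equation}
Choose $\eta$ with support in the neighbourhood in question, and let $w=R(e+\eps)$ with $\eps>0$. By \eqref{ytau}, $\{w>0\}$ coincides with $\Om$ there, up to a null set. Lemma \ref{lem:trunc} gives $a(w,\eta z_k)\le\int_\Om(e+\eps)\eta z_k$. We also have $a(w,(1-\eta)z_k)=\int_\Om(e+\eps)(1-\eta)z_k$. Add the two, use $a(w,z_k)=0$, and let $\eps\to0$. This proves \eqref{sign}.

By Corollary \ref{cor:hopf}(i), we may apply \eqref{sign} to $e=Ce_0-1$. Together with \eqref{norm}, this shows that $h_k$ is bounded in $L^1(D)$. By Corollary \ref{cor:hopf}(ii), we may also apply it to $e=\eps-\chi_{B_\rho(x_0)}$. So $\limsup_k\int_{B_\rho(x_0)}h_k\to0$ as $\rho\to0$. By Lemma \ref{lem:trunc}, $h_k$ is subharmonic in $\R^n\setminus\bar B_{1/k}(x_0)$. Hence the sequence is precompact in $L^1_{loc}(\R^n\setminus\{x_0\})$. Altogether, a subsequence converges in $L^1(D)$ to some $h$. We have obtained a variation with volume rate $0$.

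By \eqref{norm} and \eqref{sign}, we have $\int eh\ge\kappa$ whenever $Re\ge\kappa y$ near $x_0$. The case $\kappa=0$ shows that Proposition \ref{prop:free} applies. For the resulting $\bar e$, Corollary \ref{cor:hopf}(i) and \eqref{ytau} give $R\bar e\ge\kappa y$ near $x_0$ with some $\kappa>0$. This contradicts $\int\bar eh=0$.
\end{proof}

From now on, $K$ is an arbitrary compact subset of $D\setminus\bar E$, and all radii are small. The bound on the radii, the constants $C$ and the exponents $\alpha\in(0,1)$ may depend on $K$. The exponent may decrease from one statement to the next.

\begin{lemma}\label{lem:growth}
The state $y$ is locally Lipschitz in $D\setminus\bar E$. Hence, after a change on a polar set, $\Om\setminus\bar E$ is open. Let $\Gamma:=\partial\Om\cap(D\setminus\bar E)$ be the free boundary. Then
\begin{equation}\label{growth}
\sup_{B_r(x)}y\ge\frac rC\quad(x\in\bar\Om\cap K),\qquad|B_r(x)\setminus\Om|\ge\frac{r^n}C\quad(x\in\Gamma\cap K).
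\end{equation}
\end{lemma}

\begin{proof}
Inserting cut-offs in Proposition \ref{prop:out} gives, for $x\in K$,
\begin{equation}\label{nu}
\nu(B_r(x))\le Cr^{n/2-1}|B_{2r}(x)\setminus\Om|^{1/2}\le Cr^{n-1}.
\end{equation}
Let $m(x,r)$ be the mean of $y$ over $\partial B_r(x)$. Its derivative in $r$ is $(\Delta y)(B_r(x))/\mathcal H^{n-1}(\partial B_r)$, which is bounded by \eqref{nu}. So the averages of $y$ over small balls converge locally uniformly, and $y$ is continuous in $D\setminus\bar E$. For $x\in\Gamma\cap K$ we get $m(x,r)\le Cr$. Since $\Delta y\ge-C$,
\begin{equation}\label{sup}
\sup_{B_{r/2}(x)}y\le C\big(m(x,r)+r^2\big)\le Cr .
\end{equation}
Interior gradient estimates for $-\Delta y=e_0$ in $\Om\setminus\bar E$ now give the Lipschitz bound.

The first inequality in \eqref{growth} follows from Corollary \ref{cor:hopf}(i) and (iii). Combine it with \eqref{sup}, and split the integral of $\partial_rm$ at $\theta r$, where $\theta\in(0,1)$. This gives
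\[
r/C\le m(x,r)\le C\theta r+C\theta^{1-n}r^{2-n}\nu(B_r(x))+Cr^2 .
\]
For small $\theta$ we obtain $\nu(B_r(x))\ge r^{n-1}/C$. Now \eqref{nu} yields the second inequality.
\end{proof}

\subsection{A boundary Harnack principle}

Let $x_k\in\Gamma\cap K$ and $r_k\to0$. By Lemma \ref{lem:growth}, a subsequence of $y_k:=y(x_k+r_k\,\cdot)/r_k$ converges locally uniformly to a Lipschitz function $u\ge0$ that is harmonic in $\{u>0\}$. We call $u$ a \emph{blow-up}. It inherits the first inequality of \eqref{growth} on $\overline{\{u>0\}}$, and the second at the origin, for all radii. In particular $0\in\partial\{u>0\}$, and $\partial\{u>0\}$ is porous and hence a null set. By \eqref{growth}, $y_k$ vanishes for large $k$ on each compact subset of the interior of $\{u=0\}$. Therefore
\begin{equation}\label{blow}
\chi_{\{y_k>0\}}\to\chi_{\{u>0\}}\ \text{ in }L^1_{loc},\qquad y_k\to u\ \text{ in }H^1_{loc}.
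\end{equation}
The second convergence follows by testing the equations with $\eta y_k$ and $\eta u$, where $\eta$ is a cut-off.

\begin{lemma}\label{lem:conn}
For every blow-up $u$, the set $\{u>0\}$ is connected.
\end{lemma}

\begin{proof}
Otherwise let $u_1$ be the restriction of $u$ to one component, and let $u_2=u-u_1$. The function $\Psi$ of Proposition \ref{prop:known}(a) is bounded, and it has a positive limit at infinity. Along a sequence $r\to\infty$, the functions $u_i(r\,\cdot)/r$ converge locally uniformly and in $H^1_{loc}$. For the limit pair, $\Psi$ is a positive constant, so its common zero set is a hyperplane. But the bound $|\{u=0\}\cap B_r(0)|\ge r^n/C$ passes to the limit, a contradiction.
\end{proof}

\begin{proposition}\label{prop:BH}
For each $e$ with $\|e\|_\infty\le1$ and each $x\in\Gamma\cap K$ there is $\kappa\in[-C,C]$ such that
\[
|Re-\kappa y|\le Cr^{1+\alpha}\qquad\text{in }B_r(x),\text{ for all small }r .
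\]
The constants do not depend on $e$ or $x$.
\end{proposition}

\begin{proof}
Near $K$ we have $|Re|\le\tau\le C_0y$. Let $\omega(r)$ be the oscillation of $Re/y$ on $\Om\cap B_r(x)$. By iteration, it suffices to find $\theta\in(0,1/2)$, independent of $e$ and $x$, such that
\[
\omega(\theta r)\le\max\{(1-\theta)\omega(r),\ r^{1/2}\}\qquad\text{for }r\le\theta .
\]
Suppose that this fails for $\theta_k\to0$, with data $e_k$, $x_k$ and $r_k\le\theta_k$. Let $m_k$ and $\omega_k>r_k^{1/2}$ be the infimum and the oscillation of $Re_k/y$ on $\Om\cap B_{r_k}(x_k)$. Then
\[
w_k:=\frac{Re_k-m_ky}{\omega_k}=R\tilde e_k,\qquad0\le w_k\le y\ \text{ in }B_{r_k}(x_k),\qquad\|\tilde e_k\|_\infty\le Cr_k^{-1/2}.
\]
Rescale $y$ and $w_k$ about $x_k$ with the radius $\rho_k=\theta_kr_k$, and note that $\rho_k\|\tilde e_k\|_\infty\to0$. By interior estimates and $0\le w_k\le y$, a subsequence converges locally uniformly to a blow-up $u$ and a function $0\le w\le u$ that is harmonic in $\{u>0\}$. Replacing $w_k$ by $y-w_k$ if necessary, we have $w\not\equiv0$. By Lemma \ref{lem:conn}, $w>0$ in $\{u>0\}$.

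Choose $M\ge1$ with $\tau\le M\rho_k$ in $B_{2\rho_k}(x_k)$ for all $k$, and let $\delta$ be given by Lemma \ref{lem:DG} with $\eps=1$. Fix $m$ so large that $\int_{B_2(0)}(C_0u-mw)^+<\delta$. For large $k$ that lemma applies to $mw_k$, and it gives $y\le Cmw_k$ in $B_{\rho_k}(x_k)$. So the oscillation on this ball is at most $(1-1/(Cm))\omega_k$. This contradicts $\theta_k\to0$.
\end{proof}

\subsection{Almost minimality}

Let $x\in\Gamma\cap K$ and $B=B_r(x)$. A \emph{competitor in $B$} is a function $w\ge0$ with $w-y\in H_0^1(B)$. We set
\[
\EE(w):=\int|\nabla w|^2-\int|\nabla y|^2,\qquad\VV(w):=|\{w>0\}|-|\{y>0\}| .
\]

\begin{lemma}\label{lem:Q}
Every competitor in $B_r(x)$ satisfies $-\VV(w)\le C\,\EE(w)^++Cr^{n+\alpha}$.
\end{lemma}

\begin{proof}
We may assume $\EE(w)\le r^n$. Then $\|w-y\|_1\le Cr^{n+1}$ by Poincar\'e's inequality.

(i) \emph{Matching the energy.} Let $\Om'=E\cup\{w>0\}$ and $\dd_\lambda=(\Om',\mu+\lambda\chi_Bdx)$ for $\lambda\in[0,\infty]$. The number $G_\lambda(e_0,e_0)$ depends continuously on $\lambda$. For $\lambda=\infty$ it is at most $G(e_0,e_0)$. For $\lambda=0$ it is at least
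\[
2\int e_0w-a(w)\ge G(e_0,e_0)-\EE(w)-Cr^{n+1}.
\]
So one of these designs, say $\dd'$, satisfies
\begin{equation}\label{match}
|(G'-G)(e_0,e_0)|\le\EE(w)^++Cr^{n+1}.
\end{equation}

(ii) \emph{A bound for local changes.} Let $\dd^+=(\Om\cup B,\mu)$ and $\dd^-=(\Om\setminus B,\mu)$. As quadratic forms, both $G$ and $G'$ lie between $G^-$ and $G^+$. Put $N(e):=(G^+-G^-)(e,e)$. The Cauchy--Schwarz inequality for $G-G^-$ and for $G'-G^-$ gives
\begin{equation}\label{CS}
|(G'-G)(e,e_0)|\le2N(e)^{1/2}N(e_0)^{1/2}.
\end{equation}
Let $\alpha$ be the exponent of Proposition \ref{prop:BH}, and let $\theta\in\{0,\alpha\}$. Suppose that $\|e\|_\infty\le C$, and that $p=Re$ satisfies $|p|\le Cr^{1+\theta}$ in $B_{2r}(x)$. We claim that
\begin{equation}\label{N}
N(e)\le Cr^{n+2\theta-\alpha/2}.
\end{equation}
Take cut-offs $\eta,\zeta$ with gradients bounded by $C/r$, such that $\chi_B\le\zeta\le\chi_{B_{3r/2}(x)}\le\eta\le\chi_{B_{2r}(x)}$. Since $(1-\eta)p\in V^-$, \eqref{dual} and \eqref{cacc} give
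\[
(G-G^-)(e,e)\le a(\eta p)=\int e\eta^2p+\int p^2|\nabla\eta|^2\le Cr^{n+2\theta}.
\]
The function $z=R^+e-p$ is $a$-orthogonal to $V$, and $(1-\zeta)z\in V$. Hence
\[
(G^+-G)(e,e)=a(z)=\int e\zeta z-\int\nabla(\eta p)\cdot\nabla(\zeta z)\le Cr^{n/2+\theta}\|\nabla(\zeta z)\|_2 .
\]
The inequalities of H\"older and Sobolev give $\|\nabla(\zeta z)\|_2\le Cr^{-\alpha/4}\|\nabla z\|_2$, where the negative power is needed only for $n=2$. This proves \eqref{N}.

(iii) \emph{Conclusion.} Let $\|e\|_\infty\le1$, and take $\kappa$ from Proposition \ref{prop:BH}. Then
\[
\int e\,(R'e_0-y)=\kappa\,(G'-G)(e_0,e_0)+(G'-G)(e-\kappa e_0,e_0).
\]
Apply \eqref{N} to $e-\kappa e_0$ with $\theta=\alpha$, and to $e_0$ with $\theta=0$. With \eqref{match} and \eqref{CS}, the supremum over $e$ gives
\[
\|R'e_0-y\|_1\le C\,\EE(w)^++Cr^{n+\alpha/2}.
\]
The assertion, with a smaller $\alpha$, follows from \eqref{basic} and the H\"older continuity of $\psi$.
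\end{proof}

\begin{proposition}\label{prop:almost}
There is a positive, locally H\"older continuous function $Q$ on $\Gamma$ such that
\[
\EE(w)+Q(x)^2\,\VV(w)\ge-Cr^{n+\alpha}
\]
for all $x\in\Gamma\cap K$ and all competitors $w$ in $B_r(x)$.
\end{proposition}

\begin{proof}
(i) \emph{Inner variations.} For $x\in\Gamma\cap K$ and small $\rho$ there is a smooth vector field $\xi$, compactly supported in $B_\rho(x)\setminus\bar B_{\rho/C}(x)$, with $|\nabla\xi|\le C$ and $\int_\Om\dv\xi=\rho^n$. Indeed, suppose that this fails with $C=k$ for some $x_k$ and $\rho_k\to0$, and let $u$ be an associated blow-up. The function $\chi_{\{u>0\}}$ is not a.e.\ constant in $B_1(0)\setminus\{0\}$. So some field supported in this set has $\int_{\{u>0\}}\dv\xi=1$. By \eqref{blow}, its rescaled and normalized copies give a contradiction.

For $|s|$ below a uniform bound, $y_s:=y\circ(\mathrm{id}+s\xi)^{-1}$ is a competitor in $B_\rho(x)$. A change of variables gives
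\begin{equation}\label{inner}
\VV(y_s)=\rho^n\big(s+O(s^2)\big),\qquad\EE(y_s)=\rho^n\big(-\lambda s+O(s^2)\big),
\end{equation}
with a number $\lambda=\lambda(x,\rho)\in[-C,C]$. Let $\alpha$ be the exponent of Lemma \ref{lem:Q}. That lemma, with $s=-\rho^{\alpha/2}$, shows that $\lambda\ge1/C$.

(ii) \emph{A multiplier for each ball.} Given $r$, put
\[
\rho:=r^{2n/(2n+\alpha)},\qquad\lambda_{x,r}:=\lambda(x,\rho),\qquad2\alpha':=\frac{n\alpha}{2n+\alpha}.
\]
We claim that every competitor $w$ in $B_r(x)$ satisfies
\begin{equation}\label{ball}
\EE(w)+\lambda_{x,r}\VV(w)\ge-Cr^{n+2\alpha'}.
\end{equation}
Since $|\VV(w)|\le Cr^n$ and $\EE(w)\ge-Cr^n$, we may assume $|\EE(w)|\le Cr^n$. Let $s=\EE(w)/(\lambda_{x,r}\rho^n)$, so that $|s|\le C(r/\rho)^n$. Let $\tilde w$ equal $w$ in $B_r(x)$ and $y_s$ elsewhere. For small $r$ this is a competitor in $B_\rho(x)$, and
\[
\EE(\tilde w)=O(r^{2n}\rho^{-n}),\qquad\VV(\tilde w)=\VV(w)+\EE(w)/\lambda_{x,r}+O(r^{2n}\rho^{-n}).
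\]
We have $r^{2n}\rho^{-n}=\rho^{n+\alpha}=r^{n+2\alpha'}$. So \eqref{ball} follows from Lemma \ref{lem:Q}, applied to $\tilde w$.

(iii) \emph{Comparison of the multipliers.} Let $x,x'\in\Gamma\cap K$ and $B_r(x)\subset B_{r'}(x')$ with $r'\le2r$. Take the competitors \eqref{inner} with $\rho=r$ and $s=\pm r^{\alpha'}$, and insert them in \eqref{ball} for both balls. This shows that $\lambda_{x,r}$ and $\lambda_{x',r'}$ both differ from $\lambda(x,r)$ by at most $Cr^{\alpha'}$. Summing over dyadic radii, we find that $Q(x)^2:=\lim_{r\to0}\lambda_{x,r}$ exists, that $|Q(x)^2-\lambda_{x,r}|\le Cr^{\alpha'}$, and that $Q$ is H\"older continuous on $\Gamma\cap K$. Now \eqref{ball} gives the assertion with the exponent $\alpha'$. By \eqref{inner}, the asserted inequality determines $Q(x)$, so this number does not depend on $K$.
\end{proof}

\subsection{Smoothness of the free boundary}

We can now prove the second main result. Recall that $n^*\ge5$.

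\begin{theorem}\label{thm:B}
Let Assumptions \ref{ass:data}, \ref{ass:obj} and \ref{ass:sign} hold. Let $y$ be a local minimizer of $j$, and let $\Om=\Om(y)$. Then $y$ is locally Lipschitz in $D\setminus\bar E$, and $\Om\setminus\bar E$ is open. There is a relatively closed subset $\Sigma$ of $\Gamma=\partial\Om\cap(D\setminus\bar E)$ such that:
\begin{enumerate}
\item[(i)] near each point of $\Gamma\setminus\Sigma$, the set $\Om$ is a domain of class $C^{1,\alpha}$ for some $\alpha>0$;
\item[(ii)] $\Sigma$ is empty if $n<n^*$, in particular if $n\le4$, and has Hausdorff dimension at most $n-n^*$ otherwise.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertions are contained in Lemma \ref{lem:growth}. Let $u=\lim y_k$ be a blow-up with fixed centre $x\in\Gamma$. Let $w\ge0$ with $w-u\in H^1_0(B_\rho(0))$, and let $\eta$ be a cut-off with $\eta=1$ on $B_\rho(0)$. After scaling back, $w+(1-\eta)(y_k-u)$ is a competitor. Proposition \ref{prop:almost} and \eqref{blow} show that $u$ is a minimizer as in Proposition \ref{prop:known}(b), with the constant $Q(x)$.

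If $\varphi^+$ touches $y$ at $x$, then the positive part of the linearization of $\varphi$ touches $u$ at $0$ from the same side. Hence $|\nabla y|=Q$ on $\Gamma$ in the viscosity sense. Moreover, $-\Delta y=e_0$ in $\Om\setminus\bar E$, and $e_0$ is continuous in $D\setminus\bar E$.

Let $\Sigma$ be the set of points of $\Gamma$ at which (i) fails. Suppose that $\zeta_k\in(\Sigma-x)/r_k$ and $\zeta_k\to\zeta$. By \eqref{growth}, $\zeta\in\partial\{u>0\}$. We claim that $\zeta$ is a singular point of $u$. Otherwise $u$ is as flat as we wish in a small ball about $\zeta$. By uniform convergence and \eqref{growth}, the same holds for $y_k$ about $\zeta_k$ when $k$ is large. Proposition \ref{prop:known}(c) then contradicts the choice of $\zeta_k$.

If $n<n^*$, the choice $x\in\Sigma$, $\zeta_k=0$ shows that $\Sigma$ is empty. Now let $n\ge n^*$ and $\mathcal H^s(\Sigma)>0$. Choose $x\in\Sigma$ and $r_k\to0$ such that $r_k^{-s}\mathcal H^s_\infty(\Sigma\cap\bar B_{r_k}(x))$ stays away from zero. The content $\mathcal H^s_\infty$ is upper semicontinuous under Hausdorff convergence of compact sets. So the singular set of $u$ has positive $\mathcal H^s$ measure, and $s\le n-n^*$.
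\end{proof}

\begin{theorem}\label{thm:C}
In the setting of Theorem \ref{thm:B}, suppose that $f$ and $\nabla\psi$ are H\"older continuous. Then $\Gamma\setminus\Sigma$ is locally of class $C^{2,\alpha}$ for some $\alpha>0$.
\end{theorem}

\begin{proof}
(i) \emph{A boundary condition.} For $e\in L^\infty(D)$, the functions $p=Re$ and $y$ are of class $C^{1,\alpha}$ up to $\Gamma\setminus\Sigma$. Let $\xi$ be a smooth field with compact support in $D\setminus(\bar E\cup\Sigma)$, and let $\nn$ be the outer normal. The designs $((\mathrm{id}+t\xi)\Om,\mu)$, $t\to0^+$, form a variation with volume rate $v_\xi=\int_\Gamma\psi\,\xi\cdot\nn\,d\mathcal H^{n-1}$. Indeed, the usual change of variables \cite[Sec.\,5.3]{HP} gives the response $h_\xi=\dot y-\xi\cdot\nabla y$, where $\dot y\in V$ solves
\[
a(\dot y,\phi)=\int\big(\nabla\xi+\nabla\xi^T-(\dv\xi)I\big)\nabla y\cdot\nabla\phi-\int e_0\,\xi\cdot\nabla\phi,\qquad\phi\in V .
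\]
Taking $\phi=p$, we obtain
\[
\int eh_\xi=\int_\Om\dv\big[(\xi\cdot\nabla y)\nabla p+(\xi\cdot\nabla p)\nabla y-(\nabla y\cdot\nabla p)\xi\big]=\int_\Gamma\partial_\nn y\,\partial_\nn p\;\xi\cdot\nn\,d\mathcal H^{n-1}.
\]
By Proposition \ref{prop:mult}, for each $\xi$ there is $e\in\PP$ with $\|e\|_\infty\le\Lambda_1$ and $\int eh_\xi\le v_\xi$. The set $\{e\in\PP:\|e\|_\infty\le\Lambda_1\}$ is convex and weakly$^*$ compact, and $h_\xi$, $v_\xi$ are linear in $\xi$. By the minimax theorem, one $e$ serves for all $\xi$. For this $e$,
\begin{equation}\label{bc}
\partial_\nn y\,\partial_\nn p=\psi\ \text{ on }\Gamma\setminus\Sigma,\qquad|\Delta p|=|e|\le Lp\ \text{ in }\Om\setminus\bar E .
\end{equation}

(ii) \emph{Smoothing the source.} Let $B$ be a small ball centred on $\Gamma\setminus\Sigma$, and let $d=\dist(\cdot,\Gamma)$. Then $F:=e\chi_{\Om\cap B}$ satisfies $|F|\le Cd$. Let $\mathcal N$ be the Newton kernel and let $\varphi_s$ be a smooth radial mollifier supported in $B_s(0)$. Put
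\[
z(x):=\int\big(\mathcal N-\mathcal N*\varphi_{d(\zeta)/2}\big)(x-\zeta)F(\zeta)\,d\zeta,\qquad\tilde F(x):=\int\varphi_{d(\zeta)/2}(x-\zeta)F(\zeta)\,d\zeta .
\]
Both kernels vanish for $|x-\zeta|\ge d(\zeta)/2$, the first by the mean value property. For the remaining $\zeta$, the distances $d(\zeta)$ and $d(x)$ are comparable. Hence $|z|\le Cd^3$, $|\tilde F|\le Cd$ and $|\nabla\tilde F|\le C$. Also $-\Delta z=F-\tilde F$. Thus $p-z$ has a Lipschitz Laplacian in $\Om\cap B$. It vanishes on $\Gamma\cap B$ and has the same normal derivative there as $p$.

Let $H$ be positive and harmonic in $\Om\cap B$, and zero on $\Gamma\cap B$. By Proposition \ref{prop:known}(d), $(p-z)/H$ and $y/H$ are of class $C^{1,\alpha}$ up to $\Gamma$ in a smaller ball. Both are positive on $\Gamma$, by \eqref{bc}. Therefore $|\nabla y|^2=\psi\,\partial_\nn y/\partial_\nn p$ is of class $C^{1,\alpha}$ along $\Gamma$.

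(iii) \emph{Hodograph transform} \cite{KN}. Choose coordinates with $\partial y/\partial x_n>0$, and define $w(x',t)$ for $t\ge0$ by $y(x',w(x',t))=t$. Then $w\in C^{1,\alpha}$. With $W(\zeta)=(1+|\zeta'|^2)/(2\zeta_n)$ we have
\[
\dv\big(\nabla W(\nabla w)\big)=f(x',w)-\beta(t)\ \text{ for }t>0,\qquad W_{\zeta_n}(\nabla w)=-\tfrac12|\nabla y|^2\ \text{ for }t=0 .
\]
The Hessian of $W$ is positive definite for $\zeta_n>0$. So the tangential difference quotients of $w$ solve uniformly elliptic linear conormal problems. Their coefficients, their right-hand sides in divergence form and their boundary data are bounded in $C^{0,\alpha}$. The $C^{1,\alpha}$ estimate for such problems \cite[Ch.\,5]{Lie} gives $\nabla_{x'}w\in C^{1,\alpha}$. Since $\Gamma$ is the graph of $w(\cdot,0)$, the proof is complete.
\end{proof}

\section{Consequences for the shape optimization problem}\label{sec:cons}

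It remains to relate $j$ to \eqref{P}. The next lemma combines the convex description of relaxed states \cite{CDM,DMG} with Lindenstrauss's proof of Lyapunov's convexity theorem \cite{Lin}.

\begin{lemma}\label{lem:ext}
Let $\dd=(\Om,\mu)$ be a design, let $c\ge0$ be a constant, and let $0\le e\in L^\varrho(D)$. Let each of $\ell_1,\dots,\ell_m$ be either the integral against an $L^2$ function or the evaluation at a point of $E$. Then there is a shape $\Om'\subset\Om$ with $\ell_i(R^c_{(\Om',0)}e)=\ell_i(R^c_\dd e)$ for all $i$.
\end{lemma}

\begin{proof}
Let $\mathcal K$ be the set of all $0\le w\in H^1_0(D)$ that vanish q.e.\ outside $\Om$ and satisfy
\[
\nu_w:=e+\Delta w-cw\ge0\ \text{ in }D,\qquad\nu_w=0\ \text{ in }E,\qquad\ell_i(w)=\ell_i(R^c_\dd e)\ \text{ for all }i .
\]
This set is convex and weakly compact, and it contains $R^c_\dd e$ by Lemma \ref{lem:trunc}. Let $w$ be an extreme point. Then $w=R^c_{\dd'}e$, where $\Om'=E\cup\{w>0\}$ and $\mu'=w^{-1}\chi_{\{w>0\}}\nu_w$. We show that $\mu'=0$.

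Otherwise $A=\{w>\delta\}$ satisfies $0<\nu_w(A)<\infty$ for some $\delta>0$. For a Borel function $\theta$ with $|\theta|\le\chi_A$, let $z\in V'$ solve
\[
a'(z,\phi)+c\int z\phi=\int\theta\phi\,d\nu_w,\qquad\phi\in V'.
\]
Since $\nu_w$ has no atoms, we can choose $\theta\neq0$ in $L^\infty(\nu_w)$ with $\ell_i(z)=0$ for all $i$. Testing with $\eta w$, $\eta$ smooth, shows that $z\ne0$. By comparison, $|z|\le R_{(D,0)}\nu_w\le R_{(D,0)}e\le M$ for some constant $M$. Testing with $(\pm z-Mw/\delta)^+$, which vanishes on $A$, gives $|z|\le Mw/\delta$.

For small $|t|$, put $w_t=w+tz$. The measure $\mu_t:=(1-t\theta w/w_t)\mu'$ lies between $\mu'/2$ and $2\mu'$, and $w_t=R^c_{(\Om',\mu_t)}e$. By Lemma \ref{lem:trunc}, $w_t\in\mathcal K$ for both signs of $t$. So $w$ is not extreme, a contradiction.
\end{proof}

\begin{theorem}[Minimizing sequences]\label{thm:seq}
The infimum of \eqref{P} equals $\min_\YY j$. Each minimizing sequence has a subsequence $\Om_k$ for which there is a minimizer $y$ of $j$ with
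\[
\chi_{\Om_k}\to\chi_{\Om(y)}\ \text{ in }L^1(D),\qquad y_{\Om_k}\to y\ \text{ strongly in }H^1_{loc}(\R^n\setminus\partial E).
\]
In particular, each optimal shape agrees, up to a null set, with $\Om(y)$ for a minimizer $y$ of $j$. Theorems \ref{thm:B} and \ref{thm:C} apply to this set under their hypotheses.
\end{theorem}

\begin{proof}
Clearly $\JJ(\Om)\ge j(y_\Om)$. Conversely, let $\dd$ be a reduced design with state $y$. Apply Lemma \ref{lem:ext} with $e=1$, $c=0$ and the first $m$ coefficients in an orthonormal basis of $L^2(D)$. By Rellich's theorem and Proposition \ref{prop:gamma}, the resulting shapes $\Om'_m\subset\Om(y)$ converge to $\dd$. Hence $\limsup\JJ(\Om_m')\le j(y)$.

Given a minimizing sequence, pass to a subsequence with $y_{\Om_k}\to y\in\YY$ weakly in $H_0^1(D)$ and a.e. Then $\chi_{\Om(y)}\le\liminf\chi_{\Om_k}$ a.e. So $y$ minimizes $j$ and $\int_{\Om_k}\psi\to\int_{\Om(y)}\psi$, which gives the first convergence. Let $\eta$ be a cut-off vanishing near $\partial E$, and test the state equations with $\eta y_{\Om_k}$ and $\eta y$. By Theorem \ref{thm:A} the measure does not contribute. Hence $\int\eta|\nabla y_{\Om_k}|^2\to\int\eta|\nabla y|^2$, which gives the second.
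\end{proof}

\begin{remark}[Relation to the FVA]\label{rem:smooth}
If $E$ is of class $C^1$, the infimum is the same over smooth open sets with $E\subset\subset\Om\subset\subset D$. To see this, make a given shape open by adding a set of small capacity. Move it slightly along a field, compactly supported in $D$, that points out of $E$ on $\partial E$. Then exhaust it by smooth open sets containing $\bar E$. Each step is an approximation both in volume and in the sense of $\gamma$-convergence. So Theorem \ref{thm:seq} also describes minimizing sequences of sublevel sets $\{g_k<0\}$ in the FVA. In the plane, Theorem \ref{thm:C} says that the limit again has the form $\{g<0\}$, with $g\in C^2$ and $\nabla g\ne0$, near every point of its free boundary.
\end{remark}

\subsection{Pointwise observation}

For finitely many sensors, the measure on $\partial E$ can be removed in the following case. It includes $\beta=\max\{0,\cdot\}$.

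\begin{theorem}\label{thm:sensors}
Let $f\ge\beta(0)$, and let $\beta$ be affine on $[0,\infty)$. Let $\Phi(y)=\varphi(y(x_1),\dots,y(x_m))$, where $x_i\in E$ and $\varphi:\R^m\to\R$ is locally Lipschitz. Then \eqref{P} has an optimal shape. If $f$ and $\nabla\psi$ are H\"older continuous on $\bar D$ and $n\le4$, then every optimal shape, modified on a null set, has a boundary that is locally of class $C^{2,\alpha}$ in $D\setminus\bar E$.
\end{theorem}

\begin{proof}
Assumption \ref{ass:obj} holds by Remark \ref{rem:obj}. All states are non-negative, so $y_\dd=R^c_\dd f$, where $c$ is the slope of $\beta$ on $[0,\infty)$. Let $y$ minimize $j$. Lemma \ref{lem:ext} gives a shape $\Om'\subset\Om(y)$ whose state has the same values as $y$ at the sensors. Thus $\JJ(\Om')\le j(y)$, and $\Om'$ is optimal. The last assertion follows from Theorems \ref{thm:seq} and \ref{thm:C}, whose proofs use the regularity of $\psi$ only locally.
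\end{proof}

\subsection{Distributed observation on $E$}

Finally, we show that the conclusion of Theorem \ref{thm:A} cannot be improved to $\mu=0$.

\begin{proposition}\label{prop:ex}
Let $D=B_2(0)$, $E=B_1(0)$, $f=1$ and $\beta=0$. There are $y_d\in C(\bar E)$ and a constant $\psi>0$ such that, for $\Phi(y)=\frac12\int_E(y-y_d)^2$, the functional $j$ has a unique minimizer, and this minimizer is not the state of a shape. In particular, \eqref{P} has no solution.
\end{proposition}

\begin{proof}
Let $A=D\setminus\bar E$, and let $\sigma$ be the surface measure on a small closed cap of $\partial E$. For small $\eps>0$, the function $y^*:=R_{(D,0)}(1-\eps\sigma)$ is continuous and positive in $D$. It is the state of the design $(D,\eps\sigma/y^*)$. It is not the state of a shape, because $\int|\nabla y^*|^2<\int y^*$.

Choose $p\in C^\infty(\bar D)$ harmonic in $A$ and zero on $\partial D$. On $\partial E$, let it be non-negative, zero on the cap, and not identically zero. Set $y_d:=y^*-\Delta p$ in $\bar E$. Every $y\in\YY$ is non-negative, and by Lemma \ref{lem:trunc}, $\nu_y:=1+\Delta y$ is a non-negative measure that vanishes in $E$. Integration by parts gives
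\[
j(y)-j(y^*)=\frac12\int_E(y-y^*)^2+\int p\,d\nu_y-\psi\,|A\cap\{y=0\}| .
\]
Let $\tau_A\in H^1_0(A)$ solve $-\Delta\tau_A=1$. By Hopf's lemma, $\dist(\cdot,\partial A)\le C\tau_A$ and $\tau_A\le Cp$ in $A$. The function $z=(\tau_A-y)^+$ belongs to $H^1_0(A)$, and Hardy's inequality yields
\[
|A\cap\{y=0\}|\le\int_A\frac{z^2}{\tau_A^2}\le C\int|\nabla z|^2=C\int z\,d\nu_y\le C_1\int_Ap\,d\nu_y .
\]
The constant $C_1$ does not depend on $y$. For $\psi\le1/(2C_1)$ we obtain
\[
j(y)-j(y^*)\ge\frac12\int_E(y-y^*)^2+\frac12\int_Ap\,d\nu_y .
\]
So $y^*$ is a minimizer. Any minimizer $y$ agrees with $y^*$ in $E$ and solves $-\Delta y=1$ in $A$, hence $y=y^*$. By Theorem \ref{thm:seq}, no shape attains the infimum.
\end{proof}

\end{document}
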